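\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{Opt}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\poly}{\mathit{poly}}
\newcommand{\Tests}{\mathcal{T}}
\newcommand{\Paths}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tour}{tour}
\DeclareMathOperator{\carry}{carry}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Tight Threshold for Fixed-Parameter Delivery Mechanisms under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of hiring $k$ mobile agents of unit capacity, each with a private rate of energy consumption, to deliver $m$ packages in an undirected graph on $n$ nodes. Bärtschi, Graf and Penna gave a truthful mechanism which is fixed-parameter tractable in $m$ and approximates the minimum total energy within a factor of $2$. Assuming the Exponential Time Hypothesis (ETH), we show that the best factor achievable in fixed-parameter time is exactly $1/\ln 2\approx 1.443$.

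Our main result is the lower bound. Under ETH, for every constant ratio below $1/\ln 2$ there is a constant $C$ such that no algorithm, truthful or not, achieves this ratio in time $f(m+k)\cdot n^{\bigO((m+k)/\log^C(m+k))}$. Up to the polylogarithmic factor in the exponent, this is the time needed to find the exact optimum by exhaustive search. The ratio $1/\ln 2$ itself is attained by a truthful mechanism in time $3^m\cdot\poly(n,m)$. If the rates differ by a factor of at most $W\in(1,2]$, the same statements hold with the threshold $1/(\ln W+2/W-1)$.
\end{abstract}

\section{Introduction}

A company that outsources its deliveries to independent couriers has to decide who carries what, along which route, and for which payment. The couriers differ in the energy they spend per unit of distance, and only they know these rates. Bärtschi, Graf and Penna~\cite{BGP17} introduced this mechanism design problem. Since the routing problem is NP-hard, they proposed to treat the number of packages as a parameter, and they obtained a truthful $2$-approximation in fixed-parameter (FPT) time.

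Their mechanism never lets two couriers work on the same package. It is natural to expect that a mechanism which spends more time per package could plan such handovers and get arbitrarily close to the optimum. This raises two questions:
\begin{enumerate}
\item What is the best approximation ratio of an FPT mechanism?
\item How much time does it take to get below that ratio?
\end{enumerate}

\subparagraph{Our model.}
We use the model of~\cite{BGP17,STACS17}. The input is a connected undirected graph $G$ with $n$ nodes and positive edge lengths, $m$ packages with sources $s_j$ and targets $t_j\neq s_j$, and $k>1$ agents at distinct nodes $p_i$. A \emph{solution} $x$ is a sequence of \emph{moves} which brings every package to its target. In a move, one agent crosses one edge, either empty or carrying one package from its current node. Packages may be left at any node, and agents need not return. Agent $i$ has a \emph{weight} $w_i>0$ and travels a distance $d_i(x)$. The total energy is $\cost(x,w)=\sum_i w_i\,d_i(x)$, and $\OPT$ denotes a solution which minimizes it.

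\subparagraph{Mechanism design.}
A mechanism receives reported weights $w'$ and outputs a solution and payments. The utility of an agent is its payment minus the energy it spends. The mechanism is \emph{truthful} if reporting the true weight always maximizes an agent's utility. It satisfies \emph{voluntary participation} if a truthful agent never has negative utility.

\subparagraph{Our results.}
Let $\kappa:=m+k$, and let $W$ be an upper bound on $w_{\max}/w_{\min}$ (possibly $W=\infty$). Define the continuous, nondecreasing function
\[
\rho(W):=\begin{cases}1/(\ln W+2/W-1) & \text{if } 1\le W\le 2,\\ 1/\ln 2 & \text{if } W\ge 2.\end{cases}
\]
Section~\ref{sec:prelim} collects the tools we need. In Section~\ref{sec:lower} we prove our main result: under ETH, achieving any constant ratio below $\rho(W)$ requires an exponent of $n$ which is nearly linear in $\kappa$. This holds even if the weights are public. In Section~\ref{sec:upper} we show that the bound is tight, by giving a truthful FPT mechanism with ratio $\rho(W)$. Together this gives the following picture.

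\begin{center}
\begin{tabular}{lll}
\hline
ratio & running time & \\
\hline
$2$ & $m^{\bigO(m)}\cdot\poly(n)$, truthful & \cite{BGP17}\\
$\rho(W)$ & $3^m\cdot\poly(n,m)$, truthful & Theorem~\ref{th:mech}\\
any $c<\rho(W)$ & not in $f(\kappa)\cdot n^{\bigO(\kappa/\log^C\kappa)}$ under ETH, $C=C(c,W)$ & Theorem~\ref{th:lower}\\
$1$ & $n^{\bigO(\kappa)}$, truthful & Fact~\ref{fa:exact}\\
\hline
\end{tabular}
\end{center}

\subparagraph{Related work.}
Delivery by weighted agents was introduced in~\cite{STACS17}. That paper solves the case of one package exactly. It shows that forbidding handovers loses a factor of at most $2$ in general and exactly $1/\ln 2$ for one package. It also proves that ratios below $367/366$ are NP-hard for a single agent. This hardness needs many packages and does not restrict algorithms which are FPT in $m$. We know of no published parameterized lower bound for the problem. Besides the mechanism above, \cite{BGP17} contains a $3.6$-approximation mechanism with running time $k^m\cdot\poly(n,m)$ and a polynomial-time mechanism with ratio $4W$.

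Erlebach, Luo and Zhang~\cite{ELZ26} give a polynomial-time constant-factor approximation, without incentives, for the closely related objective of total travel time. Minimizing the delivery time is NP-hard already for two packages~\cite{CEP21}. Parameterized algorithms for one package and agents with restricted areas appear in~\cite{BHKR26}. A tight FPT threshold of a similar kind is known for strongly connected Steiner subgraphs~\cite{CFM21}.

Our reduction starts from the parameterized inapproximability of constraint satisfaction. This was first derived from ETH by Guruswami et al.~\cite{GLRSW24}, and we use the near-optimal version of Bafna, Karthik and Minzer~\cite{BKM25}. Our tests follow Feige's multi-prover system~\cite{Fei98}, applied to local views as in robust PCPs~\cite{DH13}. The sparseness of random lifts is a standard first-moment estimate, cf.~\cite{AL06}. The harmonic choice of weights and the idea of doubling trajectories come from~\cite{STACS17}. Splicing closed tours into an interrupted transport is familiar from preemptive stacker crane problems~\cite{AK88,FG92}, and our dynamic program is in the style of~\cite{DW71}.

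\section{Preliminaries}
\label{sec:prelim}

\subparagraph{Mechanisms.}
Our mechanisms optimize over a fixed set of solutions and use VCG payments with the Clarke pivot rule.

\begin{theorem}[\cite{NR07}; Theorem~1 and Fact~1 in~\cite{BGP17}]\label{th:vcg}
Let $R$ be a set of solutions which does not depend on the reported weights and which contains, for every agent, a solution in which this agent does not move. Let $A(w')$ minimize $\cost(x,w')$ over $x\in R$, and let
\[
P_i(w'):=\min_{x\in R,\ d_i(x)=0}\cost(x,w')-\sum_{j\ne i}w'_j\,d_j(A(w')).
\]
Then $(A,P)$ is truthful and satisfies voluntary participation.
\end{theorem}

\begin{fact}\label{fa:exact}
There is a truthful mechanism with voluntary participation which finds an optimal solution in time $n^{\bigO(\kappa)}$.
\end{fact}
\begin{proof}
There are $n^{\kappa}$ placements of the agents and packages, and each move leads from one placement to another. An optimal solution is a shortest path in this graph of placements. Apply Theorem~\ref{th:vcg} to the set of all solutions.
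\end{proof}

\subparagraph{Constraint satisfaction.}
A \emph{2-CSP} $\Psi$ consists of variables over an alphabet $\Sigma$ and of constraints, each on two distinct variables. Two variables are \emph{neighbors} if they share a constraint, and $\deg(y)$ is the number of constraints on $y$. The value $\val(\Psi)$ is the largest fraction of constraints that one assignment satisfies. ETH states that 3-SAT cannot be solved in subexponential time.

\begin{theorem}[\cite{BKM25}]\label{th:csp}
Assume ETH. For every $\delta>0$ there is a constant $C_0$ such that no algorithm with running time $f(h)\cdot|\Sigma|^{\bigO(h/\log^{C_0}h)}$, for computable $f$, distinguishes $\val(\Psi)=1$ from $\val(\Psi)\le\delta$ on 2-CSPs with $h$ variables and $\bigO(h)$ constraints.
\end{theorem}

\subparagraph{Lifts.}
An \emph{$M$-lift} of a simple graph replaces every node by $M$ copies and every edge by a perfect matching between the copies of its endpoints. Each path lifts to $M$ disjoint paths. The \emph{girth} of a graph is the smallest number of edges in a cycle.

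\begin{fact}\label{fa:girth}
Taking a lift does not decrease the girth, and every graph has lifts of arbitrarily large girth.
\end{fact}
\begin{proof}
A cycle in a lift projects to a closed non-backtracking walk, and the edges of such a walk contain a cycle. Now consider the lift on $V\times\{0,1\}^E$ in which crossing edge $e$ flips bit $e$. Here the projected walk uses every edge an even number of times, so the girth at least doubles. Repeat this step.
\end{proof}

\begin{fact}\label{fa:sparse}
For all integers $g,\nu\ge1$ there is $\eta>0$ with the following property. For every $M\geq 1$, every graph on at most $\nu$ nodes has an $M$-lift in which any $s\le\eta M$ nodes span at most $(1+1/g)s$ edges.
\end{fact}
\begin{proof}
Let $\eta:=(3e^3\nu)^{-g}$ and choose the matchings independently and uniformly. Fix a set of $s\le\eta M$ nodes and let $b:=\lfloor(1+1/g)s\rfloor+1$. Any $b$ given pairs in this set are all edges with probability at most $(2/M)^b$. Hence the set spans $b$ or more edges with probability at most
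\[
\Bigl(\frac{es^2}{2b}\Bigr)^b\Bigl(\frac2M\Bigr)^b\le\Bigl(\frac{es}{M}\Bigr)^{(1+1/g)s}.
\]
There are at most $(e\nu M/s)^s$ such sets. The probability of failure is thus at most $\sum_{s\ge1}(e^3\nu\eta^{1/g})^s=1/2$.
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

\begin{theorem}\label{th:lower}
Assume ETH. For all $W>1$ and $1\le c<\rho(W)$ there is a constant $C$ such that no algorithm with running time $f(\kappa)\cdot n^{\bigO(\kappa/\log^C\kappa)}$, for computable $f$, finds a $c$-approximate solution on all instances with $w_{\max}/w_{\min}\le W$. In particular, no such algorithm is FPT in $m$ or in $m+k$.
\end{theorem}

\subparagraph{Main idea.}
Packages travel along diagonal staircases in a $K$-dimensional box, and agents of class $q$ start at the beginning of the lines in direction $q$. If the packages are handed over at every node, each agent just follows its line and almost never walks empty. Agents of higher classes are cheaper but much rarer. To do a noticeable share of the work \emph{without} frequent handovers, such an agent has to follow many staircases. It must then walk back in all lower directions, in which the box is thin. We choose the weights so that this exactly cancels its advantage.

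It remains to make frequent handovers hard to find. A lift of large girth forces the packages to stay on their staircases. We then split each node into copies labeled by partial assignments of a 2-CSP. Many packages can meet in the same copies only if the 2-CSP has a good assignment.

\subsection{Tests}

Let $\Psi$ be a 2-CSP with all degrees between $1$ and $\Delta$, and let $r\ge2$. A \emph{view} of a variable $y$ is an assignment to $y$ and its neighbors which satisfies all constraints on $y$.

\begin{definition}[Tests]
A \emph{test} $T$ consists of a variable $y_0(T)$ and a sequence $e_1,\dots,e_r$ of constraints on it, with repetitions allowed. The other variable of $e_i$ is denoted $y_i(T)$. The multiset $\Tests$ contains each test $T$ exactly $\lceil(\Delta/\deg(y_0(T)))^{r-1}\rceil$ times.
\end{definition}

With $D:=\sum_y\deg(y)$ we have $\Delta^{r-1}D\le|\Tests|\le2\Delta^{r-1}D$. Suppose that a list $L(i,y)$ of views of $y$ is given for every variable $y$ and every $i\in\{1,\dots,r\}$. We say that $T$ has a \emph{collision} if, for some $i\neq i'$, a view in $L(i,y_i(T))$ and a view in $L(i',y_{i'}(T))$ give the same value to $y_0(T)$.

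\begin{fact}\label{fa:tests}
If $\val(\Psi)\le\delta$ and all lists have size at most $\Lambda$, then at most a $4r^2\Lambda^2\delta$ fraction of $\Tests$ has a collision.
\end{fact}
\begin{proof}
Draw $y_0$ with probability $\deg(y_0)/D$, and draw $e_1,\dots,e_r$ independently and uniformly among its constraints. Fix $i\ne i'$, and let $\pi$ be the probability of a collision at this pair.

Define a random assignment in which every variable $y$ independently follows one of two rules, each with probability $1/2$:
\begin{enumerate}
\item Take the value of $y$ in a random view from $L(i,y)$.
\item Pick a random constraint on $y$, with other variable $y'$, and take the value of $y$ in a random view from $L(i',y')$.
\end{enumerate}
If the list is empty, the value is arbitrary. The constraint $e_i$ is uniformly distributed. It is satisfied whenever $y_i$ follows rule~1, $y_0$ follows rule~2, and the two chosen views agree on $y_0$. Given $y_0$ and $e_i$, the constraint picked by $y_0$ is distributed like $e_{i'}$. Hence $\delta\ge\pi/(4\Lambda^2)$.

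Under the uniform distribution on $\Tests$, each test is at most twice as likely as under the distribution above. A union bound over the $\binom r2$ pairs completes the proof.
\end{proof}

\subsection{The delivery instance}
\label{sec:instance}

\subparagraph{Lengths and weights.}
Since $\rho$ is continuous, we may decrease $W$ and assume that it is rational and $1<W<2$. For an integer $K\ge2$ let
\[
a_1=\dots=a_{K-1}:=\frac{W-1}{K-1},\qquad a_K:=2-W,\qquad
\omega_q:=\frac1{1+\sum_{p<q}a_p},\qquad \beta:=\sum_{q=1}^K a_q\omega_q .
\]
Then $\sum_q a_q=1$ and $1=\omega_1>\dots>\omega_K=1/W>1/2$. As $K$ grows, $\beta$ tends to $\ln W+(2-W)/W=1/\rho(W)$. Fix $K$ such that $c\beta<1$.

Let $g\ge K$ be a large integer, to be fixed in Section~\ref{sec:time}. Until then, \emph{the constants in $\bigO(\cdot)$ depend only on $K$ and $W$}.

\subparagraph{The grid.}
Let $\lambda_q:=g^{4+q}$. The graph $Q$ has the node set $\prod_{q=1}^K\{0,\dots,\lambda_q\}$. Two points which differ by one in coordinate $q$ and agree elsewhere are joined by an edge of \emph{direction} $q$ and length $a_q$. Crossing this edge \emph{forward} increases the coordinate. We use three kinds of paths in $Q$.
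\begin{itemize}
\item A \emph{$q$-line} starts at a point $z$ whose only zero coordinate is $z_q$, and makes $\lambda_q$ forward steps in direction $q$.
\item A \emph{track} starts at a point $z$ with $z_1=0$ and $1\le z_q\le\lambda_q-\lambda_1$ for all $q\ge2$. It makes forward steps in the directions $1,2,\dots,K$, and repeats this $\lambda_1=g^5$ times.
\item A \emph{period} is one of these $g^5$ subpaths of a track. It has one edge of each direction.
\end{itemize}
A period is determined by any one of its edges, and also by its first node. So the tracks are edge-disjoint. Every edge of a track lies on exactly one line. The number of periods is $\lambda_1\prod_{q\ge2}(\lambda_q-\lambda_1)=(1-\bigO(1/g))\,|V(Q)|$.

A \emph{port} is a point with $z_q\in\{0,\lambda_q\}$ for some $q$. All lines and tracks start and end at ports. We divide $Q$ into $r:=g^3$ \emph{slabs}. Slab $i$ consists of the points with $(i-1)g^2\le z_1<ig^2$, and the points with $z_1=\lambda_1$ are added to slab $r$. All these notions carry over to lifts of $Q$.

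By Fact~\ref{fa:girth}, fix a lift $B$ of $Q$ with girth greater than $2g^6$. Let $\nu:=|V(B)|$, take $\eta$ from Fact~\ref{fa:sparse}, and put
\begin{equation}\label{eq:delta}
\Lambda:=g\nu/\eta,\qquad \delta:=1/(4g\,r^2\Lambda^2).
\end{equation}
Nothing so far depends on $\Psi$.

\subparagraph{The lift $H$.}
Let $B_i$ be the subgraph of $B$ induced by slab $i$. For each variable $y$, let $\Tests(i,y)$ consist of all $T\in\Tests$ with $y_i(T)=y$. The \emph{block} $H(i,y)$ is a $|\Tests(i,y)|$-lift of $B_i$ as in Fact~\ref{fa:sparse}. For fixed $i$, the disjoint union of the blocks is a $|\Tests|$-lift of $B_i$.

Each track of $B$ meets $B_i$ in a path. We name the lifts of this path in $H(i,y)$ bijectively by the elements of $\Tests(i,y)$. Now consider an edge of $B$ between slabs $i$ and $i+1$. If it lies on a track, we lift it so that it joins the pieces of this track which have the same name. Otherwise we lift it to an arbitrary perfect matching.

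The result is a $|\Tests|$-lift $H$ of $B$, with $N:=\nu|\Tests|$ nodes and girth greater than $2g^6$. Every track of $H$ has a name $T$ and runs through the blocks $H(1,y_1(T)),\dots,H(r,y_r(T))$. All elements of $\Tests$ occur equally often as names.

\subparagraph{The graph $G$.}
For a port $v$ of $H$ let $Y(v):=\emptyset$. For any other node $v$, let $Y(v)$ be the set of variables $y$ such that some block $H(i,y)$ has a node within $2g^6$ edges of $v$. A \emph{label} of $v$ is an assignment to the variables in $Y(v)$ and their neighbors which satisfies all constraints on variables in $Y(v)$.

The nodes of $G$ are the pairs $(v,\sigma)$, where $\sigma$ is a label of $v$. We join $(u,\sigma)$ and $(v,\sigma')$ if $uv$ is an edge of $H$ and the two labels agree on their common variables. This edge inherits its length and direction from $uv$. A port has only the empty label, so we identify it with its copy in $G$. To make $G$ connected, we add one more node, joined to all others by edges of length $2N$.

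For each track of $H$ there is a package, to be delivered from the first node of the track to the last. For each $q$-line of $H$ there is an agent of \emph{class} $q$, with weight $\omega_q$, at the first node of the line. These positions are distinct. There are at most $N/g^5$ packages and at most $N/\lambda_q$ agents of class $q$.

\begin{fact}\label{fa:yes}
If $\val(\Psi)=1$, there is a solution of cost at most $\beta N$.
\end{fact}
\begin{proof}
The restrictions of a satisfying assignment give a copy of $H$ in $G$. In this copy let every agent follow its line, and order all moves by the coordinate sum of the node they leave. An agent which crosses an edge of a track carries the package of that track. The coordinate sum increases along lines and tracks, so this is feasible. The $q$-lines have at most $N$ edges in total, so class $q$ spends at most $a_q\omega_qN$.
\end{proof}

\subsection{Instances of small value}

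We now prove the counterpart of Fact~\ref{fa:yes}.

\begin{theorem}\label{th:no}
If $\val(\Psi)\le\delta$, every solution costs at least $(1-\bigO(1/g))N$.
\end{theorem}

Throughout this subsection, assume $\val(\Psi)\le\delta$ and fix a solution of cost at most $N$. It avoids the additional node and has $\bigO(N)$ moves.

\subparagraph{Sheets.}
We study the solution in a quotient $\widehat G$ of $G$. If $v$ is not a port and lies in the block $H(i,y)$, then $y\in Y(v)$. We map $(v,\sigma)$ to $(v,\alpha)$, where $\alpha$ is the view of $y$ contained in $\sigma$. Ports are mapped to themselves. Let $\widehat G$ be the simple graph formed by the images of the nodes and edges. The walks of the agents become walks in $\widehat G$.

The \emph{sheet} $(i,y,\alpha)$ is the set of nodes $(v,\alpha)$ of $\widehat G$ with $v$ a non-port node of $H(i,y)$. A sheet projects injectively to its block. An edge of $\widehat G$ between two non-port nodes of the same slab stays within one sheet. We call the sheet $(i,y,\alpha)$ \emph{heavy} if the moves of the solution touch more than $\eta|\Tests(i,y)|$ of its nodes, and \emph{light} otherwise.

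\begin{fact}\label{fa:paths}
There is a family $\Paths$ of $(1-\bigO(1/g))N$ paths in $\widehat G$ such that
\begin{enumerate}
\item[(a)] the paths project to distinct periods of $H$, and each of their edges is crossed forward by some agent;
\item[(b)] each path lies in a light sheet;
\item[(c)] the paths can be concatenated into $\bigO(N/g)$ longer paths, called \emph{runs}.
\end{enumerate}
\end{fact}
\begin{proof}
We start with all periods of $H$ and discard $\bigO(N/g)$ of them in each of the following steps.

\emph{Step 1: collisions.} Let $L(i,y)$ consist of the views $\alpha$ for which $(i,y,\alpha)$ is heavy. The moves touch $\bigO(N)$ nodes, so
\[
\sum_{T\in\Tests}\sum_{i=1}^r|L(i,y_i(T))|=\sum_{i,y}|\Tests(i,y)|\,|L(i,y)|=\bigO(N/\eta)=\bigO(\Lambda/g)\,|\Tests|.
\]
Hence only an $\bigO(1/g)$ fraction of the tests involves a list with more than $\Lambda$ views. Apply Fact~\ref{fa:tests} with these long lists replaced by empty ones. By~\eqref{eq:delta}, it follows that an $\bigO(1/g)$ fraction of the tests has a collision for the original lists. Discard all tracks named by such tests.

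\emph{Step 2: long walks.} Discard all tracks whose package takes part in more than $g^6$ moves. There are $\bigO(N/g^6)$ of them, each with $g^5$ periods.

\emph{Step 3: boundaries.} Discard every period which meets two slabs, or which has a node fewer than $g^4$ edges away from a port. Whether this happens depends only on the coordinates of its first node, and it happens for an $\bigO(1/g)$ fraction of the points of $Q$.

\emph{Step 4: changes of labels.} Consider a remaining track, with name $T$, and project the walk of its package to $H$. The walk and the track have at most $g^6$ edges each, so their union is a tree. Therefore the package crosses every edge of the track. The first crossings are forward and occur in the order of the track.

Split the walk into \emph{phases} at its visits to ports. A phase which reaches a remaining period has at least $g^4$ moves, so there are at most $g^2$ such phases. Discard the at most $g^2$ periods of the track whose first crossings do not all belong to one phase.

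Every node of the walk is within $2g^6$ edges of every node of the track. So $Y(v)$ contains $y_1(T),\dots,y_r(T)$ for all non-port nodes $v$ of the walk. Consequently, during one phase the labels contain fixed views $\alpha_1,\dots,\alpha_r$ of these variables. If a remaining period lies in slab $i$ and belongs to this phase, its $K$ first crossings form a path in the sheet $(i,y_i(T),\alpha_i)$.

\emph{Step 5: heavy sheets.} The views $\alpha_1,\dots,\alpha_r$ are parts of one label, so they agree on $y_0(T)$. Since $T$ has no collision, at most one of the $r$ sheets is heavy. A slab contains at most $g^2$ periods of the track. Over all phases, at most $g^4$ of its $g^5$ periods thus give a path in a heavy sheet. Discard them.

The paths of the remaining periods satisfy (a) and (b). If two remaining periods are consecutive on a track and belong to the same phase, their paths share an endpoint in $\widehat G$. So a run ends only at a discarded period, at one of at most $g^2$ changes of phase per track, or at the end of a track. This gives (c).
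\end{proof}

For an edge $e$ of $\widehat G$, let $\phi_q(e)$ be the number of forward crossings minus the number of backward crossings of $e$ by agents of class $q$. Each $\phi_q$ satisfies flow conservation at all nodes where no agent starts or stops. Write $\phi=(\phi_1,\dots,\phi_K)$. The next fact expresses that useful handovers are rare.

\begin{fact}\label{fa:flow}
On all but $\bigO(N/g)$ paths of $\Paths$, the vector $\phi(e)$ is the same for all edges $e$ of the path.
\end{fact}
\begin{proof}
Let $Z$ be the subgraph of $\widehat G$ formed by the edges of $\Paths$ and the edges with $\phi(e)\neq0$. All its edges are used by the solution, so it has size $\bigO(N)$.

For a residue $b$ modulo $g$, call an edge \emph{cut} if it joins coordinate values $z_q$ and $z_q+1$ with $z_q\equiv b \pmod g$, where $q$ is its direction. Choose $b$ such that $Z$ has $\bigO(N/g)$ cut edges. The cut edges divide $Q$ into boxes of side at most $g$. Call such a box \emph{inner} if it lies in one slab and contains no port. Slabs have thickness at least $g^2$, so all but an $\bigO(1/g)$ fraction of the points of $Q$ lie in inner boxes.

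Obtain $Z'$ from $Z$ by deleting the cut edges and keeping only the nodes which lie in light sheets and project to inner boxes. An uncut edge at such a node stays in the same box and in the same sheet. So the nodes of $Z'$ lose only cut edges, and every edge of $Z'$ lies within one light sheet. A light sheet $(i,y,\alpha)$ contains at most $\eta|\Tests(i,y)|$ nodes of $Z'$, and they project injectively to $H(i,y)$. The choice of the blocks gives $|E(Z')|\le(1+1/g)|V(Z')|$, and therefore
\begin{equation}\label{eq:degree}
\sum_{v\in V(Z')}\bigl(\deg_{Z'}(v)-2\bigr)\le \frac2g\,|V(Z')|=\bigO(N/g).
\end{equation}

Call a node \emph{special} if an agent starts or stops there, or if it is an endpoint of a run or of a cut edge of $Z$. There are $\bigO(N/g)$ special nodes. Every other node of $Z'$ has degree at least $2$: either it is an interior node of a run, or it has an edge with $\phi(e)\ne0$ and hence, by conservation, a second one. By~\eqref{eq:degree}, only $\bigO(N/g)$ nodes of $Z'$ have degree $3$ or more.

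A node lies on at most $2K$ paths of $\Paths$, because their projections to $H$ are edge-disjoint. For the same reason, only $\bigO(N/g)$ paths have a node outside the inner boxes. So all but $\bigO(N/g)$ paths lie in $Z'$ and consist of non-special nodes of degree $2$. All edges of such a path point forward along it, and conservation shows that $\phi$ is constant on them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:no}]
To a move of a class-$q$ agent in direction $p$ we assign the nonnegative \emph{charge}
\[
\begin{cases}
\omega_qa_p & \text{if } p\ge q,\\
2\omega_qa_p & \text{if } p<q \text{ and the move is forward},\\
0 & \text{if } p<q \text{ and the move is backward}.
\end{cases}
\]
For an agent of class $1$, charge and cost coincide. For an agent of class $q\ge2$, the total charge minus the cost is $\omega_q\sum_{p<q}a_p\xi_p\le\lambda_{q-1}$, where $\xi_p\le\lambda_p$ is its net displacement in coordinate $p$. There are at most $N/\lambda_q$ such agents, and $\lambda_q=g\lambda_{q-1}$. So the total charge exceeds the cost of the solution by at most $KN/g$.

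Consider a path of $\Paths$ on which $\phi$ is constant. We claim that the moves on its edges have total charge at least $1$. If $\phi_q\ge1$ for some $q$, then class $q$ crosses all $K$ edges forward. These moves are charged
\[
\omega_q\Bigl(2\sum_{p<q}a_p+\sum_{p\ge q}a_p\Bigr)=\omega_q\Bigl(1+\sum_{p<q}a_p\Bigr)=1 .
\]
Otherwise $\phi_q\le0$ for all $q$. The edge of direction $p$ is crossed forward by some class $q$, and therefore also backward by this class. These two moves are charged $2\omega_qa_p\ge a_p$ in total. Summing over $p$ proves the claim.

By Facts~\ref{fa:paths} and~\ref{fa:flow}, there are $(1-\bigO(1/g))N$ such paths, and they are edge-disjoint.
\end{proof}

\subsection{Running time of the reduction}
\label{sec:time}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix $g$ so large that the bound of Theorem~\ref{th:no} exceeds $c\beta N$. This fixes $r$, $\nu$ and $\delta$. By Fact~\ref{fa:yes}, the cost of a $c$-approximate solution then distinguishes $\val(\Psi)=1$ from $\val(\Psi)\le\delta$. Take $C_0$ from Theorem~\ref{th:csp} and put $C:=(C_0+1)(r+1)$. From now on, $\bigO(\cdot)$ may depend on all these constants.

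Consider a 2-CSP with $h$ variables and $\bigO(h)$ constraints, and delete its isolated variables. Let $\Delta:=\lceil\log^{C_0+1}h\rceil$. There are $\bigO(h/\Delta)$ variables of degree greater than $\Delta$, and we try all $|\Sigma|^{\bigO(h/\Delta)}$ assignments to them. For each guess, we replace every such variable by one fresh variable per constraint, and we let this constraint accept only the guessed value for it. This gives a 2-CSP $\Psi$ with degrees at most $\Delta$ and the same number of constraints. No guess increases the value, and some guess preserves value $1$.

For each $\Psi$ we build the instance of Section~\ref{sec:instance}. The blocks can be found by exhaustive search, in time depending only on $h$. The sets $Y(v)$ have constant size, so each node of $H$ has $|\Sigma|^{\bigO(\Delta)}$ labels. Thus
\[
\kappa=\bigO(N)=\bigO(h\Delta^{r-1})\qquad\text{and}\qquad n\le N\cdot|\Sigma|^{\bigO(\Delta)}+1 .
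\]
An algorithm as in the theorem would handle this instance in time
\[
f'(h)\cdot|\Sigma|^{\bigO(h\Delta^{r}/\log^Ch)}=f'(h)\cdot|\Sigma|^{\bigO(h/\Delta)}
\]
for a computable $f'$. The total time over all guesses has the same form. This contradicts Theorem~\ref{th:csp}.
\end{proof}

\section{A Matching Truthful Mechanism}
\label{sec:upper}

The FPT mechanism of~\cite{BGP17} optimizes over solutions with direct deliveries and returning agents. To reach the ratio $\rho(W)$, we let agents stop anywhere and let them interrupt a delivery.

\begin{definition}[Nested solutions]
A \emph{nested tour} is a sequence of empty walks and trips. A \emph{trip} for package $j$ carries $j$ along a walk from $s_j$ to $t_j$. At any node $v$ of this walk, the agent may put $j$ down, perform a nested tour from $v$ to $v$ for other packages, and pick $j$ up again. A solution is \emph{nested} if every agent performs a nested tour and every package has exactly one trip.
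\end{definition}

\begin{fact}\label{fa:nested}
Let $x$ be a solution whose moves form a connected subgraph, and let $I$ be a nonempty set of agents which move in $x$. Then there is a nested solution which uses only agents of $I$ and has total length at most $\sum_{i\in I}d_i(x)+2\sum_{i\notin I}d_i(x)$.
\end{fact}
\begin{proof}
We build a directed multigraph with three kinds of arcs:
\begin{itemize}
\item for each package $j$, an arc $(s_j,t_j)$, which stands for the walk of $j$ in $x$;
\item for each empty move of $x$, an empty arc;
\item for each move of an agent outside $I$, an empty arc in the opposite direction.
\end{itemize}
Their total length is the claimed bound. At every node, the outdegree minus the indegree equals the number of agents of $I$ which start there minus the number which stop there. So the arcs decompose into closed trails and one possibly empty trail from $p_i$ for each $i\in I$. The latter trails are nested tours, and we call their arcs \emph{active}.

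Let $X$ be the set of nodes visited by these tours, including their starting nodes and the nodes passed during trips. As long as an inactive closed trail has an arc with an endpoint in $X$, we splice this trail into a tour at that node, declare its arcs active, and update $X$. The tours remain nested. When the process stops, every arc with an endpoint in $X$ is active, and the whole walk it stands for lies in $X$. In particular, an empty move of $x$, or a move of an agent outside $I$, has both endpoints in $X$ or neither.

We show by induction over time that every move of an agent of $I$ has both endpoints in $X$. Such a move starts in $X$, namely at some $p_i$ or at the end of the agent's previous move. If it is empty, we are done. If it carries package $j$, consider the first move of $j$ by an agent of $I$, which may be the current one. That move starts in $X$, and all earlier moves of $j$ are by agents outside $I$. Hence $s_j\in X$, so the whole walk of $j$ lies in $X$.

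Thus no move of $x$ has exactly one endpoint in $X$. By connectivity, all moves lie in $X$, and so all arcs are active.
\end{proof}

\begin{fact}\label{fa:ratio}
If $w_{\max}/w_{\min}\le W$, some nested solution costs at most $\rho(W)\cdot\cost(\OPT,w)$.
\end{fact}
\begin{proof}
Different connected components of the moves of $\OPT$ involve different agents and packages, so we consider one component. Scale the weights so that its cheapest moving agent has weight $1$. For $\theta\ge1$, apply Fact~\ref{fa:nested} to its moving agents of weight at most $\theta$. This gives a nested solution of cost at most
\[
\sum_i d_i(\OPT)\cdot\bigl(\theta+\theta\cdot\mathbf 1[\theta<w_i]\bigr).
\]
Let $U:=\min\{W,2\}$ and $\rho:=\rho(W)=1/(\ln U+2/U-1)$. Draw $\theta$ with density $\rho/\theta$ on $[1,U]$, and put the remaining probability $\rho(2/U-1)$ on $\theta=U$. Then $\mathbb E[\theta]=\rho(U-1)+\rho(2-U)=\rho$. The point $\theta=U$ does not contribute to $\mathbb E[\theta\cdot\mathbf 1[\theta<w_i]]$, because either $w_i\le U$ or this point has probability $0$. So this expectation is at most $\rho(w_i-1)$. The expected cost is therefore at most $\rho\sum_iw_i\,d_i(\OPT)$.
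\end{proof}

\begin{theorem}\label{th:mech}
There is a deterministic truthful mechanism with voluntary participation which runs in time $3^m\cdot\poly(n,m)$ and has approximation ratio at most $\rho(w_{\max}/w_{\min})\le1/\ln2$.
\end{theorem}
\begin{proof}
The set of nested solutions does not depend on the weights. Since $G$ is connected and $k>1$, it contains a solution without agent $i$ for every $i$. By Theorem~\ref{th:vcg} and Fact~\ref{fa:ratio}, it suffices to find a cheapest nested solution in the stated time.

Let $\tour(S,u,v)$ be the length of a shortest nested tour from $u$ to $v$ which delivers the packages in $S$. Let $\carry(S,u,v)$ be the shortest length needed to carry one further package from $u$ to $v$ while delivering $S$ during the interruptions. Both values equal $\dist(u,v)$ for $S=\emptyset$. Otherwise, splitting off the first trip or the first interruption gives
\begin{align*}
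\tour(S,u,v)&=\min_{j\in S,\ S'\subseteq S\setminus\{j\}}\ \dist(u,s_j)+\carry(S',s_j,t_j)+\tour(S\setminus(S'\cup\{j\}),t_j,v),\\
\carry(S,u,v)&=\min_{v'\in V(G),\ \emptyset\ne S'\subseteq S}\ \dist(u,v')+\tour(S',v',v')+\carry(S\setminus S',v',v).
\end{align*}
We evaluate these by increasing $|S|$, with $\tour$ before $\carry$ for each $S$. Let $F_i(S)$ be the minimum cost of a nested solution for $S$ which uses only agents $1,\dots,i$. Then $F_0(\emptyset)=0$, $F_0(S)=\infty$ for $S\ne\emptyset$, and
\[
F_i(S)=\min_{S'\subseteq S,\ v\in V(G)}\ F_{i-1}(S\setminus S')+w'_i\cdot\tour(S',p_i,v).
\]
There are $3^m$ pairs $S'\subseteq S$. The payments need $k\le n$ further runs, each without one agent.
\end{proof}

\section{Conclusion and open questions}

Under ETH, the ratio $2$ of the FPT mechanism in~\cite{BGP17} can be lowered to $1/\ln2$ and no further. For every bound $W$ on the ratio of the weights, truthful FPT mechanisms reach the same threshold $\rho(W)$ as arbitrary FPT algorithms. Any constant improvement over this threshold requires nearly the same exponent as exhaustive search.

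Two cases are not settled by these results. The reduction uses a number of agents which grows with $m$, so a better ratio may be possible in FPT time for constant $k$. And the search in Fact~\ref{fa:exact} is exponential in $k$, so it does not tell whether the optimum can be found in polynomial time for constant $m\geq 2$ and arbitrarily many agents.

\begin{thebibliography}{99}
\small

\bibitem{AL06} A.~Amit and N.~Linial. Random lifts of graphs: edge expansion. \emph{Combinatorics, Probability and Computing} 15, 2006.

\bibitem{AK88} M.~J. Atallah and S.~R. Kosaraju. Efficient solutions to some transportation problems with applications to minimizing robot arm travel. \emph{SIAM Journal on Computing} 17, 1988.

\bibitem{BKM25} M.~Bafna, Karthik C.~S., and D.~Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. In \emph{STOC}, 2025.

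\bibitem{BHKR26} S.~Bartlmae, A.~Hene, J.~Könen, and H.~Röglin. Parameterized algorithms for the drone delivery problem. arXiv:2602.04985.

\bibitem{STACS17} A.~Bärtschi, J.~Chalopin, S.~Das, Y.~Disser, D.~Graf, J.~Hackfeld, and P.~Penna. Energy-efficient delivery by heterogeneous mobile agents. In \emph{STACS}, 2017. arXiv:1610.02361.

\bibitem{BGP17} A.~Bärtschi, D.~Graf, and P.~Penna. Truthful mechanisms for delivery with agents. In \emph{ATMOS}, 2017. arXiv:1702.07665.

\bibitem{CEP21} I.~A. Carvalho, T.~Erlebach, and K.~Papadopoulos. On the fast delivery problem with one or two packages. \emph{Journal of Computer and System Sciences} 115, 2021.

\bibitem{CFM21} R.~Chitnis, A.~E. Feldmann, and P.~Manurangsi. Parameterized approximation algorithms for bidirected Steiner network problems. \emph{ACM Transactions on Algorithms} 17, 2021.

\bibitem{DH13} I.~Dinur and P.~Harsha. Composition of low-error 2-query PCPs using decodable PCPs. \emph{SIAM Journal on Computing} 42, 2013.

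\bibitem{DW71} S.~E. Dreyfus and R.~A. Wagner. The Steiner problem in graphs. \emph{Networks} 1, 1971.

\bibitem{ELZ26} T.~Erlebach, K.~Luo, and W.~Zhang. Minimizing total travel time for collaborative package delivery with heterogeneous drones. In \emph{ESA}, 2026. arXiv:2602.19535.

\bibitem{Fei98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45, 1998.

\bibitem{FG92} G.~N. Frederickson and D.~J. Guan. Preemptive ensemble motion planning on a tree. \emph{SIAM Journal on Computing} 21, 1992.

\bibitem{GLRSW24} V.~Guruswami, B.~Lin, X.~Ren, Y.~Sun, and K.~Wu. Parameterized inapproximability hypothesis under ETH. In \emph{STOC}, 2024. arXiv:2311.16587.

\bibitem{NR07} N.~Nisan and A.~Ronen. Computationally feasible VCG mechanisms. \emph{Journal of Artificial Intelligence Research} 29, 2007.

\end{thebibliography}

\end{document}
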